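# Compression for Free on Time-Varying Networks: An Accelerated, Linearly Convergent Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Kovalev, Koloskova, Jaggi, Richtárik and Stich solve strongly convex problems on a fixed network in $O((\omega+\kappa(\rho+\omega\rho_\infty))\log\frac1\epsilon)$ rounds of quantized communication. Here $\kappa$ is the condition number, $\omega$ is the quantizer variance, and $\rho,\rho_\infty$ describe the graph. We give a method that needs $O((\sqrt\kappa+\log^4 n)(\rho+\omega\rho_\infty)\log\frac1\epsilon)$ rounds on $n$ nodes. It is accelerated, has no additive term $\omega$, and allows the graph to change completely in every round. For $\kappa\ge\log^8n$, we show that this rate is optimal on time-varying networks up to a factor $O(\log(2+\rho_\infty))$. Neighbors share no reference vectors and instead compare their iterates through a bounded periodic encoding.

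## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where $f_i$ is smooth, strongly convex and known only to node $i$. Nodes talk to their neighbors in a graph, and every message passes through an unbiased quantizer with relative variance $\omega$.

The main theorem of Kovalev et al. (2021a) states that (1) can be solved in
$$O\Big(\big(\omega+\kappa(\rho+\omega\rho_\infty)\big)\log\tfrac1\epsilon\Big)\tag{2}$$
rounds. The parameters $\rho$ and $\rho_\infty$ are the largest Laplacian eigenvalue and the largest edge weight, both divided by the smallest nonzero eigenvalue. In that bound, quantization costs nothing as long as $\omega\le\min\{\rho/\rho_\infty,\kappa\rho\}$.

The rate (2) is linear in $\kappa$, contains an additive $\omega$, and requires a fixed graph. The last two restrictions have a common cause. Each node quantizes its distance to a reference vector of which its neighbors keep track. Updating this vector takes about $\omega$ rounds, and a new neighbor does not know it at all.

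We remove all three restrictions. Our contributions are as follows.

**(a)** On any sequence of graphs with parameters $\rho,\rho_\infty$, and for any unbiased quantizer, we solve (1) in
$$O\Big((\sqrt\kappa+\log^4 n)(\rho+\omega\rho_\infty)\log\tfrac1\epsilon\Big)\tag{3}$$
rounds, with $O(\sqrt\kappa\log\frac1\epsilon)$ gradients per node. The hidden constants are absolute.

**(b)** We prove the lower bound $\Omega\big(\sqrt\kappa\,(\rho+\frac{\omega\rho_\infty}{\log(2+\rho_\infty)})\log\frac1\epsilon\big)$. It covers randomized first-order methods with arbitrary nonlinear processing, including ours.

**(c)** On a fixed graph, the factor $\rho+\omega\rho_\infty$ in (3) can be replaced by $(\sqrt\rho+\omega\rho_\infty)\log n$. For $\rho_\infty\le1$, the resulting rate is optimal up to powers of $\log n$.

**(d)** The same round bounds hold for stochastic gradients and finite sums. The number of samples depends on neither the graph nor the quantizer.

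## 2 Related Work

Without quantization, the optimal rates are known for both fixed and time-varying networks. Table 1 compares them with the quantized rates.

**Table 1.** Rounds divided by $\log\frac1\epsilon$, up to constants. $\tilde O$ hides logarithmic factors.

| Method | Quantized | Time-varying | Rate |
|---|:-:|:-:|---|
| Scaman et al. (2017); Kovalev et al. (2020) | | | $\sqrt{\kappa\rho}$ |
| Kovalev et al. (2021b); Li and Lin (2021) | | ✓ | $\sqrt\kappa\,\rho$ |
| Kovalev et al. (2021a) | ✓ | | $\omega+\kappa(\rho+\omega\rho_\infty)$ |
| Acceleration with repeated compression | ✓ | | $\tilde O((1+\omega)\sqrt{\kappa\rho})$ |
| **This paper** | ✓ | ✓ | $(\sqrt\kappa+\log^4n)(\rho+\omega\rho_\infty)$ |
| **This paper**, fixed graph | ✓ | | $\tilde O(\sqrt\kappa(\sqrt\rho+\omega\rho_\infty))$ |

**Quantization.** Reference vectors shared between neighbors also underlie the methods of Koloskova et al. (2019) and Liu et al. (2021). One can accelerate by refining each message over $\tilde O(1+\omega)$ rounds; see Yang et al. (2026) for accelerated gossip with repeated compression. This gives up free compression and needs links that persist.

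He et al. (2023) prove that an additive $\omega$ is necessary for span-based methods when each worker sends one message per round to a server. In our model, as in that of Kovalev et al. (2021a), each neighbor receives an independent quantization. Tyurin (2026) obtains near-optimal times for nonconvex problems by routing over a known, fixed, bandwidth-limited graph.

**Time-Varying Networks.** Li and Xie (2011) study quantized consensus with encoders attached to individual links. Chen et al. (2022) obtain linear convergence with coordinate sparsification. We know of no earlier accelerated rate with free compression for arbitrary unbiased quantizers on changing graphs.

**Borrowed Tools.** Our construction uses the following known ideas.

- The mean-preserving gossip step goes back to Frasca et al. (2009), and we use the per-edge form of Kovalev et al. (2021a).
- The selection rule in Est is due to Nemirovski and Yudin (1983).
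- Periodic encodings decoded with side information appear in Lu and De Sa (2020) and Davies et al. (2021). Ours uses the Fourier features of Rahimi and Recht (2007).
- Adapting the scale of an encoder is the zooming idea of Brockett and Liberzon (2000).
- The dyadic schedule adapts the binary counter of Dwork et al. (2010) and Chan et al. (2011).
- We view disagreement as an inexact oracle in the sense of Devolder et al. (2014).
- The lower bound combines the randomly rotated chain of Woodworth and Srebro (2016) with a moving bottleneck, as in Kovalev et al. (2021b) and Metelev et al. (2023).

## 3 Setup

We write $|\cdot|$ for the Euclidean norm. For an array $v=(v_1,\dots,v_n)$ with $n\ge2$, put
$$\bar v=\frac1n\sum_iv_i,\qquad \|v\|^2=\frac1n\sum_i|v_i|^2,\qquad D(v)=\max_{i,j}|v_i-v_j|.$$
A single vector or scalar is identified with the constant array. For random arrays, $\|v\|_{\mathbb E}=(\mathbb E\|v\|^2)^{1/2}$. The letter $C$ denotes absolute constants that may change from line to line.

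### 3.1 Regularity Assumptions

**Assumption 1.** Every $f_i$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$.

Let $x^\star$ minimize $f$. Write $\Delta(x)=f(x)-f(x^\star)$ and $\nabla F(v)=(\nabla f_i(v_i))_i$. Let $R>0$ be any upper bound on $\|\nabla F(0)\|/\mu$.

The next assumption is used only for sampled gradients. A finite sum $f_i=\frac1m\sum_l f_{il}$ is the case where $\xi$ is uniform on $[m]$.

**Assumption 2.** The stochastic gradients are unbiased and satisfy
$$\frac1n\sum_i\mathbb E|\nabla f_i(x^\star,\xi)-\nabla f_i(x^\star)|^2\le\sigma^2,\qquad \mathbb E|\nabla f_i(x,\xi)-\nabla f_i(y,\xi)|^2\le2LB_{f_i}(x,y),$$
where $B_{f_i}(x,y)=f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle$.

### 3.2 Optimization over Networks

**Assumption 3.** Round $t$ takes place on a connected undirected graph with weighted Laplacian $W_t$. The nonzero eigenvalues of $W_t$ lie in $[1,\rho]$, and its edge weights satisfy $w^t_{ij}\le\rho_\infty$. The sequence $(W_t)$ is arbitrary but fixed before the algorithm runs.

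For a fixed graph, dividing the Laplacian by its smallest nonzero eigenvalue gives exactly the parameters in (2).

A node knows $n,L,\mu,\rho,\rho_\infty,\omega$ and the weights of its current edges. The nodes also share a random seed.

### 3.3 Unbiased Quantization

**Assumption 4.** The quantizer satisfies $\mathbb E\mathcal Q(x)=x$ and $\mathbb E|\mathcal Q(x)-x|^2\le\omega|x|^2$ for all $x\in\mathbb R^d$. Different calls use independent randomness.

In one round, each node computes and sends one output of $\mathcal Q$ to each current neighbor. Nothing else is communicated.

## 4 Algorithm

We first build an accurate averaging routine from noisy gossip, and then call it from an accelerated gradient method.

Put $\chi=\rho+\omega\rho_\infty$. The absolute constants $\alpha,\tau_0,\delta_0$ (small) and $K_0$ (large) are fixed, in this order, in Appendix A. Let $c=\alpha^2/288$. Vectors of dimension $O(d)$ are cut or padded into $O(1)$ blocks of length $d$, which are gossiped one after another.

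**$\mathrm{Gossip}_\beta(v)$.** With $\gamma=(2\rho+4\omega\rho_\infty/c)^{-1}$, perform $O(\chi\log\frac1\beta)$ rounds of
$$v_i\leftarrow v_i+\gamma\sum_jw_{ij}^t(q_{ji}-q_{ij}),\qquad q_{ij}=\mathcal Q(v_i).\tag{4}$$
This preserves $\bar v$ but leaves noise proportional to $|\bar v|$.

**$\mathrm{Est}_\beta(v)$.** Run $\mathrm{Gossip}_{\beta/(Ck)}(v)$ independently $k=\lceil C\log\frac1\beta\rceil$ times. Each node returns the one among its $k$ results that is the center of the smallest ball containing more than half of them.

To get below this noise level, we use a map $\phi$ into a unit sphere and real-linear decoders $\mathrm{Dec}_x$ with
$$\|\mathrm{Dec}_x\|_{\rm op}\le C_0,\qquad |x+\mathrm{Dec}_x\phi(y)-y|\le\tfrac1{16}|x-y|\quad\text{if }|x-y|\le1.\tag{5}$$
Lemma 5 constructs them. Define
$$\mathrm{Pull}_s(x,\psi)=x+s\,\Pi(\mathrm{Dec}_{x/s}\psi),$$
where $\Pi$ projects onto the unit ball. A node that decodes a noisy average of the vectors $\phi(x_j/s)$ makes an error proportional to $s$, however large the $x_j$ are.

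**$\mathrm{Agree}_\delta(v)$.**

1. Compute $a=\mathrm{Est}_{\delta^2}(v)$. Set $x_i=(\ln|a_i|,\,a_i/|a_i|)$, or $x_i=0$ if $a_i=0$.
2. For $k=0,\dots,\lceil\log_2\frac1\delta\rceil-1$, put $s_k=16\alpha2^{-k}$. Compute $\psi=\mathrm{Est}_{\delta^2}((\phi(x_i/s_k))_i)$ and set $x_i\leftarrow\mathrm{Pull}_{s_k}(x_i,\psi_i)$.
3. Writing $x_i=(t_i,w_i)$, return $h_i=e^{t_i}w_i$, or $h_i=0$ if $a_i=0$.

The outputs nearly coincide, but their common value is only a rough estimate of $\bar v$. The next routine corrects this.

**$\mathrm{Avg}_\delta(v)$.** Set $y^0=v$. For $k=0,\dots,\lceil\log_2\frac1\delta\rceil-1$, compute
$$h^k=\mathrm{Agree}_\delta(y^k),\qquad y^{k+1}=\mathrm{Gossip}_{1/8}(y^k)-h^k.$$
Return $\sum_kh^k$.

The error of Avg is relative to the size of its input, so we apply it to increments. Errors that accumulate in the iterates $u_i$ are removed by one further routine. It uses local guesses $r_i\ge0$ of the disagreement.

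**$\mathrm{Sync}(u,r)$.** Put $\Lambda=n/\tau_0^3$. Draw $U\sim\mathrm{Unif}[0,1]$ and $g\sim\mathcal N(0,I_d)$ from the shared seed.

1. Compute $\hat r=\mathrm{Avg}_{\Lambda^{-14}}(r)$. Let $s_i$ be $\Lambda|\hat r_i|$ rounded down to the set $\{0\}\cup2^{U+\mathbb Z}$.
2. Put $\varphi_i=\phi(u_i/s_i)$ and $\vartheta_i=e^{\mathrm i\langle g,u_i\rangle/s_i}$. Compute $(\hat\varphi,\hat\vartheta)=\mathrm{Avg}_{\Lambda^{-14}}(\varphi,\vartheta)$.
3. Return
$$u_i^+=\mathrm{Pull}_{s_i}(u_i,\hat\varphi_i),\qquad r_i^+=\tfrac1{16}(r_i+|\hat r_i|)+s_i\min\{1,|\vartheta_i-\hat\vartheta_i|^2\}.$$

A node with $s_i=0$ submits zeros in step 2 and keeps $u_i$. The last term in $r_i^+$ enlarges the scale when it has become too small for decoding.

The main method keeps local states $S_i^k=(y_i^k,z_i^k,p_i^k)\in(\mathbb R^d)^3$ and estimates $\hat S_i^k=(\hat y_i^k,\hat z_i^k,\hat p_i^k)$ of their mean. Its parameters are
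$$\eta=\frac1{4L},\quad\theta=\frac1{2\sqrt\kappa},\quad K=\Big\lceil \frac{K_0}\theta\Big\rceil,\quad\delta_1=(nK)^{-4},\quad \mathbf A=\begin{pmatrix}1-\theta&1&-1\\0&1&-1\\0&0&1\end{pmatrix}.$$

> **Algorithm 1.** Start from $u_i=\zeta_i=0$ and $r_i=0$. In epoch $j=0,1,\dots$:
>
> 1. Set $S^0=\hat S^0=0$.
> 2. For $k=0,\dots,K-1$:
>    - If $k\ge1$, let $t=t(k)$ be the largest power of two dividing $k$, and set $\hat S^k=\mathbf A^t\hat S^{k-t}+\mathrm{Avg}_{\delta_0t^{-6}}(S^k-\mathbf A^tS^{k-t})$.
>    - Set $x_i^k=u_i+(1-\theta)\hat y_i^k+\hat z_i^k$ and $g_i^k=\tilde\nabla f_i(x_i^k)-\zeta_i$.
>    - Set $y_i^{k+1}=(1-\theta)y_i^k+z_i^k-\eta g_i^k$, $\ z_i^{k+1}=z_i^k-\eta g_i^k$, and $p_i^{k+1}=\eta g_i^k$.
> 3. Set $\zeta\leftarrow\zeta+g^0-\mathrm{Gossip}_{1/8}(g^0)$.
> 4. Compute $h=\mathrm{Avg}_{\delta_1^2}(\frac1K\sum_{k=1}^Ky^k)$. Set $u_i\leftarrow u_i+h_i$ and $r_i\leftarrow r_i+\delta_1|h_i|$.
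> 5. Set $(u,r)\leftarrow\mathrm{Sync}(u,r)$.

For the gradient estimate $\tilde\nabla f_i$, we keep the option names of Kovalev et al. (2021a). We do not use the conjugate gradients required by their Option A.

- **Option B** uses $\nabla f_i(x_i^k)$.
- **Option C** averages $N_j=K+\big\lceil\frac{K\sigma^2}{L\mu R^2}(\frac{16}9)^j\big\rceil$ stochastic gradients. This option needs $\sigma$ and $R$.
- **Option D** adds $\nabla f_i(u_i)$ to the average of $K$ independently sampled differences $\nabla f_{il}(x_i^k)-\nabla f_{il}(u_i)$.

**Implementation Details.** All communication consists of the steps (4), on a deterministic schedule. A node stores nothing about a neighbor after the round ends. The calls to Avg in step 2 become more accurate as they become rarer, so their average cost is $O(\chi)$ rounds.

## 5 Convergence Analysis

The proofs of both theorems are in the appendix.

**Theorem 1.** *Let Assumptions 1, 3 and 4 hold, together with Assumption 2 for Options C and D. For $0<\epsilon\le R^2/2$, Algorithm 1 achieves $\mathbb E\max_i|u_i-x^\star|^2\le\epsilon$ after*
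$$T=O\Big(\chi\,(\sqrt\kappa+\log^4n)\log\frac{R^2}\epsilon\Big),\qquad\chi=\rho+\omega\rho_\infty,$$
*rounds. The number of oracle calls per node is as follows.*

| Option | Oracle calls |
|---|---|
| B, exact gradients | $O\big(\sqrt\kappa\log\frac{R^2}\epsilon\big)$ |
| C, stochastic gradients | $O\big(\kappa\log\frac{R^2}\epsilon+\frac{\sigma^2}{\mu^2\epsilon}\big)$ |
| D, finite sums | $O\big((m+\kappa)\log\frac{R^2}\epsilon\big)$ |

*On a fixed graph, adding momentum to (4) gives the same statement with $\chi=(\sqrt\rho+\omega\rho_\infty)\log n$.*

For the lower bound, a *first-order method* is any randomized method that communicates as in Section 3.3 and accesses $f_i$ through values and gradients at node $i$. Its number of oracle calls must be bounded independently of $d$. It may know the whole graph sequence and perform arbitrary local computations.

**Theorem 2.** *Let $\kappa\ge6$, $\rho\ge C$, $0<\rho_\infty\le\rho$, $\omega\ge0$ and $R>0$. There are a network and a quantizer satisfying Assumptions 3 and 4 with the following property for all sufficiently small $\epsilon$. Suppose a first-order method achieves $\mathbb E|\hat x-x^\star|^2\le\epsilon$ at some fixed node after $T$ rounds, in every dimension and for all functions satisfying Assumption 1 and $\|\nabla F(0)\|\le\mu R$. Then*
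$$T=\Omega\Big(\sqrt\kappa\Big(\rho+\frac{\omega\rho_\infty}{\log(2+\rho_\infty)}\Big)\log\frac{R^2}\epsilon\Big).$$
*If $\rho_\infty\le1$, there is also a fixed network that forces $T=\Omega(\sqrt\kappa(\sqrt\rho+\omega\rho_\infty)\log\frac{R^2}\epsilon)$.*

**Compression for free.** Suppose $\kappa\ge\log^8n$. For every $\omega\le\rho/\rho_\infty$, Theorem 1 gives $O(\rho\sqrt\kappa\log\frac1\epsilon)$ rounds, which is the optimal rate on time-varying networks with exact messages. By Theorem 2, this threshold cannot be raised by more than a factor $O(\log(2+\rho_\infty))$. For example, $\omega=n$ is free on a star whose hub changes in every round. Likewise, $\omega=k$ is free on any sequence of unweighted $k$-regular graphs.

The gain is also visible on fixed graphs. On the complete graph with $\omega=n$, the factor $n+\kappa$ in (2) becomes $\sqrt\kappa+\log^4n$.

For stochastic gradients, the bound of Kovalev et al. (2021a) contains $(\rho+\omega\rho_\infty)^2\sigma^2/(\mu^2\epsilon)$ rounds and samples. Option C removes this term from the rounds and removes its network factor from the samples.

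**Limitations.** When $\kappa<\log^4n$, the bound (2) can be smaller than (3) on a fixed graph. We do not know whether the term $\log^4n$ or the gap $\log(2+\rho_\infty)$ can be removed. We claim no optimality for fixed graphs with $\rho_\infty>1$. Our method uses a shared seed and has large constants, and we report no experiments.

## Appendix A. Convergence Proof

The guarantees for subroutines are stated for deterministic inputs and any starting round. We apply them to random inputs by conditioning on the past. Throughout, $\beta,\delta\in(0,\frac14]$.

### A.1 Noisy Gossip

**Lemma 3 (Variance bound).** *$\mathrm{Gossip}_\beta$ takes $O(\chi\log\frac1\beta)$ rounds. Its output $v'$ has mean $\bar v$, and there are numbers $b_i\ge0$ with*
$$\mathbb E|v_i'-\bar v|^2\le2c|\bar v|^2+b_i,\qquad\frac1n\sum_ib_i\le\beta^2\|v\|^2.$$
*On a fixed graph, a momentum variant achieves this with $\chi=(\sqrt\rho+\omega\rho_\infty)\log n$.*

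*Proof.* The bounds add over blocks, so we consider one block. The mean is preserved because the transfers in (4) are antisymmetric.

The matrix $M_t=I-\gamma W_t$ is symmetric and stochastic, and its diagonal entries are at least $\frac12$. Put
$$E_{jl}=(e_j-e_l)(e_j-e_l)^\top,\qquad \mathcal N_t(p)=\sum_j\sum_{l\ne j}p_jw^t_{jl}E_{jl}.$$
For $H\succeq0$, define $H_0=H$, $V_0=0$ and
$$H_{t+1}=M_tH_tM_t,\qquad V_{t+1}=M_tV_tM_t+\gamma^2\omega\rho_\infty\,\mathcal N_t(\operatorname{diag}(H_t+V_t)).$$
The map $H\mapsto V_t(H)$ is linear and preserves the semidefinite order.

Suppose $H$ is the Gram matrix of $v$. Then $H_t$ is the Gram matrix of $\mathbb Ev^t$. The quantization errors are conditionally centered and independent. The error on the edge $j\to l$ adds at most $\gamma^2(w_{jl}^t)^2\omega\,\mathbb E|v_j^t|^2E_{jl}$ to the covariance matrix $(\mathbb E\langle v^t_a-\mathbb Ev^t_a,v^t_b-\mathbb Ev^t_b\rangle)_{a,b}$. By induction, this covariance matrix is at most $V_t$.

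For any $H\succeq0$, let $p_0=\operatorname{diag}H$ and $p_{t+1}=M_tp_t$. We claim that
$$V_t\preceq c\operatorname{Diag}(p_t).\tag{6}$$
Every probability vector $\pi$ satisfies $\operatorname{Diag}(\pi)-\pi\pi^\top=\sum_{k<l}\pi_k\pi_lE_{kl}$. Apply this to column $j$ of $M_t$, keep only the pairs containing $j$, and sum over $j$ with weights $p_{t,j}$. This gives
$$\operatorname{Diag}(p_{t+1})-M_t\operatorname{Diag}(p_t)M_t\succeq\tfrac\gamma2\mathcal N_t(p_t).$$
Jensen's inequality gives $\operatorname{diag}H_t\le p_t$. Since $\gamma\omega\rho_\infty(1+c)\le c/2$, the claim follows by induction.

In particular, $V_t(\mathbf 1\mathbf 1^\top)\preceq cI$. If instead $H\mathbf 1=0$, then $(H_t+V_t)\mathbf 1=0$. For $t_0=\lceil2/\gamma\rceil$, (6) then yields
$$\operatorname{tr}(H_{t_0}+V_{t_0})\le\big((1-\gamma)^{2t_0}+c\big)\operatorname{tr}H\le\tfrac14\operatorname{tr}H.$$
The sum $H_t+V_t$ obeys a closed recursion, so this estimate can be repeated every $t_0$ rounds.

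Let $H^\perp$ be the Gram matrix of $v-\bar v$. The Gram matrix of $v$ is at most $2|\bar v|^2\mathbf 1\mathbf 1^\top+2H^\perp$. The first assertion therefore holds with $b_i=2(H_t(H^\perp)+V_t(H^\perp))_{ii}$, where $t=O(t_0\log\frac1\beta)$ is a multiple of $t_0$.

*Fixed graph.* Put $\tau=2\sqrt\rho+16\omega\rho_\infty/c$ and $a=1-1/\tau$. Use $\gamma=\tau^{-2}$ in (4) and add the term $a^2(v_i^t-v_i^{t-1})$, with $v^{-1}=v^0$. The mean is still preserved.

For an eigenvalue $\lambda\in[1,\rho]$, define $\vartheta\in[0,\pi/2]$ by $\gamma\lambda=(1-a)^2+2a(1-\cos\vartheta)$. Let $U_t=\sin((t+1)\vartheta)/\sin\vartheta$, extended by continuity at $\vartheta=0$. In this eigenspace, the impulse response is $a^tU_t$ and the response to the initial value is $a^t(U_t-aU_{t-1})$.

Since $|U_t-aU_{t-1}|\le\sqrt2+t/\tau$, we have $|\mathbb Ev_i^t-\bar v|^2\le Ga^t$ with $G=Cn\|v\|^2$. Summing geometric series gives
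$$\sum_{t\ge0}a^tU_t^2=\frac{1+a}{(1-a)((1-a)^2+4a\sin^2\vartheta)}\le\frac{2\tau}{\gamma\lambda}.$$
The noise in round $s$ has covariance at most $2\gamma^2\omega\rho_\infty m_sW$, where $m_s=\max_j\mathbb E|v_j^s|^2$. Hence the largest variance $\nu_t$ of a node at time $t$ satisfies
$$\nu_t\le\frac{4\omega\rho_\infty}\tau\max_{s<t}a^{t-1-s}m_s\le\frac c2\max_{s<t}a^{t-s}\big(2|\bar v|^2+2Ga^s+\nu_s\big).$$
By induction, $\nu_t\le2c(|\bar v|^2+Ga^t)$. Take $b_i=2Ga^t$ and $t=O(\tau\log\frac n\beta)$. ∎

The rest of Appendix A uses the network only through Lemma 3, so it applies to both values of $\chi$. One immediate consequence of the lemma is
$$\|\mathrm{Gossip}_{1/8}(v)-\bar v\|_{\mathbb E}\le\tfrac14\|v\|.\tag{7}$$

**Lemma 4 (Reliable estimates).** *Computing $a=\mathrm{Est}_\beta(v)$ takes $O(\chi\log^2\frac1\beta)$ rounds. The excess $e_i=(|a_i-\bar v|-\alpha|\bar v|)_+$ satisfies $\|e\|_{\mathbb E}\le\beta\|v\|$.*

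*Proof.* Let $b_i$ be the sum of the remainders in Lemma 3 over the $k$ runs, and put $q_i=2c|\bar v|^2+b_i$.

Suppose more than half of the results at node $i$ lie within $t$ of $\bar v$. Then the selected ball has radius at most $2t$ and contains one of them, so $|a_i-\bar v|\le3t$. Chebyshev's inequality and independence therefore give
$$\mathbb P(|a_i-\bar v|>3t)\le(2\sqrt{q_i}/t)^k.$$
Integrating over $t\ge4\sqrt{q_i}$ yields $\mathbb E(|a_i-\bar v|-12\sqrt{q_i})_+^2\le C2^{-k}q_i$.

Since $12\sqrt{q_i}\le\alpha|\bar v|+12\sqrt{b_i}$, we obtain $\mathbb Ee_i^2\le C(2^{-k}|\bar v|^2+b_i)$. Averaging over $i$ proves the claim when the constants in Est are large enough. ∎

### A.2 Accurate Averaging

**Lemma 5 (Periodic encoding).** *In every dimension $d$, there are $p=O(d)$, a map $\phi:\mathbb R^d\to\mathbb C^p$ with $|\phi|=1$, and decoders satisfying (5) with an absolute constant $C_0$.*

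*Proof.* Let $\mathbf G$ be a standard Gaussian $p\times d$ matrix and $\varepsilon=2^{-10}$. Choose an absolute $t$ with $\mathbb E(|Z|-t)_+^2\le\varepsilon^2$ for a standard normal $Z$.

For a unit vector $z$, let $h(z)$ be the distance from $\mathbf Gz$ to $[-t,t]^p$. Gaussian concentration gives $\mathbb P(h(z)>2\varepsilon\sqrt p)\le e^{-\varepsilon^2p/2}$. Let $p/d$ be a large constant. By the standard singular value bound and a union bound, we can fix $\mathbf G$ such that:

- $\|\mathbf G^\top\mathbf G/p-I\|_{\rm op}\le\frac1{32}$;
- $h\le2\varepsilon\sqrt p$ on an $\varepsilon$-net of the sphere of size at most $(3/\varepsilon)^d$.

Then $\|\mathbf G\|_{\rm op}\le2\sqrt p$, so $h\le4\varepsilon\sqrt p$ on the whole sphere.

Now let $|z|=r$. Applying $|b-\sin b|\le(tr)^3/6+2(|b|-tr)_+$ to each coordinate of $\mathbf Gz$ gives
$$\Big|\tfrac1p\mathbf G^\top\sin(\mathbf Gz)-z\Big|\le\Big(\tfrac1{32}+\tfrac{t^3r^2}3+16\varepsilon\Big)r\le\tfrac r{16},$$
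provided $r$ is at most an absolute constant $r_0$. Define, with coordinatewise exponentials and products,
$$\phi(x)=\frac{e^{\mathrm ir_0\mathbf Gx}}{\sqrt p},\qquad \mathrm{Dec}_x\psi=\frac{\mathbf G^\top\operatorname{Im}(e^{-\mathrm ir_0\mathbf Gx}\odot\psi)}{r_0\sqrt p}.$$
Taking $z=r_0(y-x)$ proves (5) with $C_0=2/r_0$. ∎

Fix $\alpha=\min\{10^{-3},1/(32C_0)\}$.

The map $\mathrm{Pull}_s$ moves a point by at most $s$. Suppose that $(x_j)_{j\in I}$ has diameter $D\le s$. Let $x_I$ and $\phi_I$ be the means over $I$ of $x_j$ and $\phi(x_j/s)$. Averaging (5) and using that $\Pi$ is nonexpansive gives
$$|\mathrm{Pull}_s(x_i,\psi)-x_I|\le D/16+C_0s|\psi-\phi_I|\qquad(i\in I).\tag{8}$$

**Lemma 6 (Averaging).** *$\mathrm{Avg}_\delta$ takes $O(\chi\log^4\frac1\delta)$ rounds and satisfies $\|\mathrm{Avg}_\delta(v)-\bar v\|_{\mathbb E}\le C\delta\|v\|$.*

*Proof.* The round count follows from Lemma 4. Put $\ell=\lceil\log_2\frac1\delta\rceil$. We first show that $h=\mathrm{Agree}_\delta(v)$ satisfies
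$$\|h-\bar v\|_{\mathbb E}\le\tfrac14\|v\|,\qquad\|h-\bar h\|_{\mathbb E}\le C\delta\|v\|.\tag{9}$$

Let $e$ be the excess in the first call to Est. Each $x_i$ moves by at most $32\alpha$ in total, so $|h_i-a_i|\le100\alpha|a_i|$. Consequently
$$|h_i-\bar v|\le\tfrac18|\bar v|+2e_i.\tag{10}$$
This proves the first bound in (9). It also proves the second when $|\bar v|\le\delta\|v\|$.

Assume now that $|\bar v|>\delta\|v\|$. Let $I_0=\{i:e_i\le\alpha|\bar v|\}$. For $i\in I_0$, the initial $x_i$ is within $5\alpha$ of $(\ln|\bar v|,\bar v/|\bar v|)$. These points therefore have diameter at most $s_0$.

Let $I_{k+1}$ consist of those $i\in I_k$ whose estimate $\psi_i$ in stage $k$ is within $2\alpha$ of the true mean of the encodings. Put $\pi=1-|I_\ell|/n$. Lemma 4 and Markov's inequality give
$$\mathbb E\pi\le\delta^4\alpha^{-2}(\delta^{-2}+\ell)\le C\delta^2.$$

Suppose $\pi\le\alpha$. Then $|\psi_i-\phi_{I_k}|\le4\alpha$ for $i\in I_{k+1}$. By (8) and induction, the diameter on $I_{k+1}$ after stage $k$ is at most $s_k/8+8\alpha C_0s_k\le s_{k+1}$.

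The map $(t,w)\mapsto e^tw$ is $3|\bar v|$-Lipschitz within distance $37\alpha$ of $(\ln|\bar v|,\bar v/|\bar v|)$. So $(h_i)_{i\in I_\ell}$ has diameter at most $\delta|\bar v|$. Compare all outputs with one of these, and use (10) outside $I_\ell$. This gives
$$\|h-\bar h\|\le\big(\delta+\sqrt{\pi/\alpha}\big)|\bar v|+2\|e\|.$$
For $\pi>\alpha$, the same inequality follows directly from (10). Taking $L^2$ norms completes the proof of (9).

In Avg, (7) and (9) give $\|y^{k+1}\|_{\mathbb E}\le\frac12\|y^k\|_{\mathbb E}$. Gossip preserves means, so $\bar v=\sum_{k<\ell}\bar h^k+\bar y^\ell$. The error of Avg is therefore $\sum_{k<\ell}(h^k-\bar h^k)-\bar y^\ell$, whose norm is at most $(C\delta+2^{-\ell})\|v\|$. ∎

### A.3 Synchronization

Define
$$\Phi(u,r)=\bar r+D(u)^2/\bar r,$$
with $0/0=0$. This potential is large when the guessed scale is either too large or too small. It satisfies $\Phi\ge D(u)$, and it is subadditive in $(u,r)$ by the Cauchy–Schwarz inequality.

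**Lemma 7 (Synchronization step).** *Let $\Phi=\Phi(u,r)<\infty$, and let $\tau_0$ be a small enough absolute constant. Then Sync takes $O(\chi\log^4n)$ rounds and satisfies*
$$\|\Phi(u^+,r^+)\|_{\mathbb E}\le\tfrac12\Phi,\qquad\|u^+-u\|_{\mathbb E}\le2\Lambda\Phi.$$

*Proof.* The round count follows from Lemma 6. If $\bar r=0$, nothing changes, so assume $\bar r>0$. Write $D=D(u)$, $D^+=D(u^+)$, $\Phi^+=\Phi(u^+,r^+)$ and $\iota=\Lambda^{-7}$. The constants $C$ in this proof do not depend on $\tau_0$.

Let $\varepsilon_1=\max_i|\hat r_i-\bar r|/\bar r$, and let $\varepsilon_2$ be the largest error of a node in the second call to Avg. Since $\|r\|\le\sqrt n\,\bar r$, Lemma 6 gives $\|\varepsilon_1\|_{\mathbb E}+\|\varepsilon_2\|_{\mathbb E}\le Cn\iota^2$. Moreover,
$$s_{\max}:=\max_is_i\le\Lambda(1+\varepsilon_1)\bar r,$$
which proves the bound on $u^+-u$.

Let $\mathcal G$ be the event that $\varepsilon_1,\varepsilon_2\le\iota$ and all $s_i$ have the same value $s$. Given $\varepsilon_1\le\iota$, the randomly shifted grid separates two nodes with probability at most $C\iota$. Hence $\mathbb P(\mathcal G^c)\le C\iota$.

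*Outside $\mathcal G$.* We always have $D^+\le D+2s_{\max}$ and
$$\max\Big\{\frac{\bar r}{16},\frac{s_{\max}}{16n\Lambda}\Big\}\le\bar r^+\le2\Lambda(1+\varepsilon_1)\bar r.$$
Thus $\Phi^+\le Cn\Lambda^2(1+\varepsilon_1)\Phi$, and so $\|\Phi^+1_{\mathcal G^c}\|_{\mathbb E}\le C\Lambda^{-1/2}\Phi$.

*The new scale on $\mathcal G$.* Here $\Lambda\bar r/3\le s\le2\Lambda\bar r$. Put $Z=\frac1n\sum_i\langle g,u_i-\bar u\rangle^2$. Then $\|Z\|_{\mathbb E}\le\sqrt3D^2$ and $\|\vartheta-\bar\vartheta\|^2\le Z/s^2$. It follows that
$$\bar r/9\le\bar r^+\le\bar r/7+2s\iota^2+2Z/s.$$
Hence $\|\bar r^+1_{\mathcal G}\|_{\mathbb E}\le\bar r/7+C\Phi/\Lambda$.

*The case $D\le s$ on $\mathcal G$.* By (8), $D^+\le D/8+2C_0\iota s$. Therefore
$$(D^+)^2/\bar r^+\le\tfrac9{32}D^2/\bar r+C\bar r/\Lambda.$$

*The case $D>s$ on $\mathcal G$.* Now $D^+\le3D$. Fix $i,j$ with $|u_i-u_j|=D$. The scales are independent of $g$. Conditionally on them, $\langle g,u_i-u_j\rangle/s$ is Gaussian with variance at least one, so its density modulo $2\pi$ is at most $C$.

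The event $|\vartheta_i-\vartheta_j|\le4\tau_0$ therefore has probability at most $C\tau_0$. On it, we use $(D^+)^2/\bar r^+\le81D^2/\bar r$.

Otherwise, one of the two nodes has $|\vartheta-\hat\vartheta|\ge2\tau_0-\iota\ge\tau_0$. Then $\bar r^+\ge s\tau_0^2/n\ge\bar r/(3\tau_0)$, and so $(D^+)^2/\bar r^+\le27\tau_0D^2/\bar r$.

Adding all contributions gives
$$\|\Phi^+\|_{\mathbb E}\le\tfrac17\bar r+\tfrac9{32}D^2/\bar r+C\sqrt{\tau_0}\,\Phi\le\tfrac12\Phi.\qquad∎$$

### A.4 The Inner Loop

Fix an epoch and condition on its initial state $(u,r,\zeta)$. Step 3 of Algorithm 1 preserves $\bar\zeta=0$.

Put $g^{-1}=0$ and $a^k=\eta(g^k-g^{k-1})$. The local recursion reads
$$S^{k+1}=\mathbf AS^k+(-a^k,-a^k,a^k),\qquad\|\mathbf A^t\|_{\rm op}\le C(1+t)^2.\tag{11}$$
The norm bound holds because $\mathbf A$ is triangular of order three, with entries in $[-1,1]$.

**Lemma 8 (Tracking).** $\sum_{k<K}\|\hat S^k-\bar S^k\|_{\mathbb E}^2\le C\delta_0^2\sum_{k<K}\|a^k\|_{\mathbb E}^2$.

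*Proof.* Let $\varepsilon^l$ be the error of the call to Avg at step $l$, and let $t=t(l)$. By Lemma 6, (11) and the Cauchy–Schwarz inequality,
$$\|\varepsilon^l\|_{\mathbb E}^2\le C\delta_0^2t^{-12}\,t^5\sum_{l-t\le i<l}\|a^i\|_{\mathbb E}^2.$$

Unrolling the update gives $\hat S^k-\bar S^k=\sum_l\mathbf A^{k-l}\varepsilon^l$. The sum runs over the positive integers obtained from $k$ by repeatedly clearing the lowest nonzero binary digit, starting with $k$ itself. These $l$ have distinct values $t(l)$ and satisfy $0\le k-l<t(l)$.

Fix a power of two $t$. The intervals $[l-t,l)$ with $t(l)=t$ are disjoint. Each such $\varepsilon^l$ occurs for at most $t$ values of $k$, multiplied by a matrix of norm at most $Ct^2$. The terms with this $t$ therefore have total squared norm at most $C\delta_0^2t^{-2}\sum_k\|a^k\|_{\mathbb E}^2$. Minkowski's inequality over $t=1,2,4,\dots$ finishes the proof. ∎

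We measure the state at the start of epoch $j$ by
$$\mathsf a=\sqrt{\Delta(\bar u)},\qquad\mathsf b=\frac{\|\zeta-\nabla F(x^\star)\|}{\sqrt L},\qquad\mathsf c=n\sqrt{KL}\,\Phi(u,r).$$
Let $\mathsf n=\sqrt{K\sigma^2/(LN_j)}$ for Option C, and $\mathsf n=0$ otherwise. Put $V=\mathsf a+\mathsf b+\mathsf c+\mathsf n$.

For an array $v$, write $B(v)=\frac1n\sum_iB_{f_i}(v_i,x^\star)$. On constant arrays, $B=\Delta$. Smoothness implies that $\|\nabla F(v)-\nabla F(x^\star)\|^2\le2LB(v)$ and that $\sqrt B$ is $\sqrt{L/2}$-Lipschitz. In particular, $B(u)\le2\mathsf a^2+\mathsf c^2$.

In every option, the noise $\nu_i^k=\tilde\nabla f_i(x_i^k)-\nabla f_i(x_i^k)$ is conditionally centered. By Assumption 2,
$$\mathbb E\|\nu^k\|^2\le\frac LK\big(4\,\mathbb EB(x^k)+4B(u)+2\mathsf n^2\big).\tag{12}$$

**Lemma 9 (Accelerated steps).** *Let $\tilde y=\frac1K\sum_{k=1}^Ky^k$. If $\delta_0$ is small enough and $K_0$ is large enough, then*
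$$\mathbb E\Delta(\bar u+\bar{\tilde y})\le CV^2/K_0,\qquad\|\tilde y\|_{\mathbb E}\le CK^3V/\sqrt L,$$
*with $C$ independent of $K_0$.*

*Proof.* Define
$$Y^k=\bar u+\bar y^k,\qquad Z^k=\bar u+\bar z^k/\theta,\qquad X^k=(1-\theta)Y^k+\theta Z^k.$$
These satisfy $Z^{k+1}=Z^k-\frac\eta\theta\bar g^k$ and $Y^{k+1}=X^k-\eta\bar g^k=(1-\theta)Y^k+\theta Z^{k+1}$.

Put $e_k=\|x^k-X^k\|$ and $\Gamma_k=\|\nabla F(Y^k)-\nabla F(x^k)\|$. Then
$$\|Y^{k+1}-x^k\|\le\eta|\bar g^k|+e_k.\tag{13}$$

The affine function
$$\ell_k(v)=\frac1n\sum_i\big(f_i(x_i^k)+\langle\nabla f_i(x_i^k),v-x_i^k\rangle\big)$$
has gradient $\bar g^k-\bar\nu^k$. Smoothness and convexity give
$$f(Y^{k+1})\le(1-\theta)\ell_k(Y^k)+\theta\ell_k(Z^{k+1})+L\eta^2|\bar g^k|^2+Le_k^2,$$
$$\ell_k(Y^k)\le f(Y^k)-\frac{\Gamma_k^2}{2L},\qquad\ell_k(x^\star)\le f(x^\star).$$
Since $\theta^2/(2\eta)=\mu/2$, we also have
$$\theta\langle\bar g^k,Z^{k+1}-x^\star\rangle=\frac\mu2\big(|Z^k-x^\star|^2-|Z^{k+1}-x^\star|^2\big)-\frac\eta2|\bar g^k|^2.$$
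The noise contributes
$$-\theta\,\mathbb E\langle\bar\nu^k,Z^{k+1}-x^\star\rangle=\eta\,\mathbb E\langle\bar\nu^k,\bar g^k\rangle\le\frac{\mathbb E|\bar g^k|^2}{32L}+\frac{\mathbb E\|\nu^k\|^2}{2L}.$$

Introduce the following totals, with all sums over $0\le k<K$:
$$\mathcal F=\sum\mathbb E\Big[\theta\Delta(Y^{k+1})+\frac{|\bar g^k|^2+\Gamma_k^2}{32L}\Big],\qquad\mathcal E=L\sum\mathbb Ee_k^2,$$
$$\mathcal V=\frac1L\sum\mathbb E\|\nu^k\|^2,\qquad\mathcal A=L\sum\mathbb E\|a^k\|^2.$$
They are finite by induction on $k$. We bound each of them in turn.

1. Summing the inequalities above and using $\frac\mu2|\bar u-x^\star|^2\le\mathsf a^2$ gives
$$\mathcal F\le2\mathsf a^2+\mathcal E+\mathcal V.$$

2. Since $e_k\le D(u)+2\|\hat S^k-\bar S^k\|$, Lemma 8 gives
$$\mathcal E\le2\mathsf c^2+C\delta_0^2\mathcal A.$$

3. We have $B(x^k)\le2\Delta(Y^{k+1})+L\|Y^{k+1}-x^k\|^2$. With (12), (13) and $\theta K\ge K_0$, this gives
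$$\mathcal V\le CV^2+C(\mathcal F+\mathcal E)/K_0.$$

4. We have $\|g^0\|\le\sqrt{2LB(u)}+\sqrt L\,\mathsf b+\|\nu^0\|$. For $k\ge1$,
$$\|g^k-g^{k-1}\|\le\Gamma_k+L\|Y^k-x^{k-1}\|+\|\nu^k\|+\|\nu^{k-1}\|.$$
With (13), this gives $\mathcal A\le C(V^2+\mathcal F+\mathcal E+\mathcal V)$.

The sum $\mathcal T=\mathcal F+\mathcal E+\mathcal V$ therefore satisfies
$$\mathcal T\le CV^2+C(\delta_0^2+1/K_0)\mathcal T.$$
Fix $\delta_0$ and a lower bound on $K_0$ so that the last coefficient is at most $\frac12$. Then $\mathcal F,\mathcal A\le CV^2$. The first claim follows from Jensen's inequality and the second from (11). ∎

### A.5 Options B, C and D

**Theorem 10 (Contraction of one epoch).** *There are absolute constants $\lambda\in(0,1]$ and $K_0$ such that the Lyapunov function $\Psi=\mathsf a+\lambda\mathsf b+\mathsf c$ satisfies*
$$\|\Psi^+\|_{\mathbb E}\le\tfrac23\Psi+\mathsf n,$$
*where $\Psi^+$ is its value after the epoch.*

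*Proof.* Consider step 3 and put $w=\nabla F(u)+\nu^0-\nabla F(x^\star)$. Then $g^0=w-(\zeta-\nabla F(x^\star))$ and $\bar g^0=\bar w$. Hence
$$\zeta^+-\nabla F(x^\star)=(w-\bar w)-\big(\mathrm{Gossip}_{1/8}(g^0)-\bar g^0\big).$$
By (7) and (12), there is an absolute $C_1\ge1$ with
$$\|\mathsf b^+\|_{\mathbb E}\le\tfrac14\mathsf b+C_1(\mathsf a+\mathsf c+\mathsf n).$$

In step 4, Lemma 6 gives $\|h-\bar{\tilde y}\|_{\mathbb E}\le C\delta_1^2\|\tilde y\|_{\mathbb E}$. We have both $D(h)\le2\sum_i|h_i|$ and $D(h)\le2\sqrt n\|h-\bar{\tilde y}\|$. By subadditivity, this step increases $\Phi$ by at most
$$\delta_1\|h\|+2nD(h)/\delta_1.$$
The $L^2$ norm of this increase is at most $Cn^{3/2}\delta_1\|\tilde y\|_{\mathbb E}$. By Lemma 9 and the choice of $\delta_1$, the corresponding increase in $\mathsf c$ has norm at most $CV/\sqrt K$.

Lemma 7 now gives
$$\|\mathsf c^+\|_{\mathbb E}\le\tfrac12\mathsf c+CV/\sqrt K.$$
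It also shows that Sync moves $u$ by at most $CV/\sqrt{KL}$ in the norm $\|\cdot\|_{\mathbb E}$. Combining this with Lemma 9 and the Lipschitz property of $\sqrt\Delta$ yields
$$\|\mathsf a^+\|_{\mathbb E}\le CV/\sqrt{K_0}.$$

With $\lambda=1/(8C_1)$, the three bounds add up to
$$\|\Psi^+\|_{\mathbb E}\le\tfrac58\Psi+\tfrac18\mathsf n+C(\Psi/\lambda+\mathsf n)/\sqrt{K_0}.$$
Choosing $K_0$ large enough proves the claim. ∎

*Proof of Theorem 1.* Initially $\mathsf c=0$, $\mathsf a\le\sqrt{\mu/2}\,R$ and $\mathsf b\le(\mu R+\sqrt{2L}\,\mathsf a)/\sqrt L\le2\sqrt\mu R$. In epoch $j$ we have $\mathsf n\le\sqrt\mu R(\frac34)^j$. Theorem 10 therefore gives $\|\Psi_j\|_{\mathbb E}\le C\sqrt\mu R(\frac34)^j$. Since
$$\max_i|u_i-x^\star|\le\sqrt{2/\mu}\,\mathsf a+D(u)\le2\Psi/\sqrt\mu,$$
it suffices to run $O(\log\frac{R^2}\epsilon)$ epochs.

By Lemma 6, step 2 of an epoch takes
$$O\Big(\chi\sum_{t=1,2,4,\dots}\frac Kt\log^4\frac{t^6}{\delta_0}\Big)=O(\chi K)$$
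rounds. Steps 3–5 take $O(\chi\log^4(nK))=O(\chi(K+\log^4n))$ rounds. Since $K=O(\sqrt\kappa)$, the round bound follows.

Options B, C and D use respectively $K$, $KN_j$ and $m+2K^2$ oracle calls per node in epoch $j$. Summing over epochs gives the stated counts. ∎

## Appendix B. Proof of the Lower Bound

Let $\mathcal Q(x)=(1+\omega)x$ with probability $p=1/(1+\omega)$, and $\mathcal Q(x)=0$ otherwise. This quantizer satisfies Assumption 4. We call the first outcome a *success*.

Let $\mathcal S_0,\mathcal S_1$ be disjoint sets of nodes of equal size, at least $n/4$ each. We assign levels to the nodes by the following rules.

- All levels start at zero.
- In a round, each node takes the maximum of its own level and the levels of the neighbors whose transmissions to it succeed.
- Initially and after every round, a node in $\mathcal S_b$ whose level has parity $b$ raises its level by one.

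The levels depend only on the graphs and the successes. Let $P_T$ be the largest level after $T$ rounds.

### B.1 From Levels to Optimization Error

**Lemma 11.** *Let $\kappa\ge6$ and $R=\kappa$. If a first-order method achieves accuracy $\epsilon$ in $T$ rounds in the sense of Theorem 2, then*
$$\epsilon\ge\tfrac1{32}\exp\big(-12(4\,\mathbb EP_T+2)/\sqrt\kappa\big).$$

*Proof.* Put $k=\lceil4\,\mathbb EP_T\rceil+1$. We will choose $H$ large, then $\varsigma>0$ small, then $d$ large.

Let $v_1,\dots,v_H$ be a uniformly random orthonormal system, and set $v_0=v_{H+1}=0$. Write $x_{(l)}=\langle v_l,x\rangle$ for $l\ge1$, $x_{(0)}=1$, and $[x]=\sqrt{1+|x|^2}$. For $i\in\mathcal S_b$, define
$$f_i(x)=\mu|x|^2+\frac L8\sum_{\substack{0\le l\le H\\ l\equiv b\ (\mathrm{mod}\ 2)}}\big(|x_{(l)}-x_{(l+1)}|-2\varsigma[x]\big)_+^2.$$
All other nodes hold $\mu|x|^2$.

*Regularity.* The gradients are locally Lipschitz. We have $|\nabla[x]|\le1$ and $\|\nabla^2[x]\|_{\rm op}\le1/[x]$. Almost everywhere, the Hessian of a squared term is therefore either zero or within $C\varsigma$ of $2(v_l-v_{l+1})(v_l-v_{l+1})^\top$.

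The vectors $v_l-v_{l+1}$ of one parity are orthogonal. So the spectrum of $\nabla^2f_i$ lies within $C\varsigma HL$ of $[2\mu,2\mu+L/2]$. For small $\varsigma$, Assumption 1 holds. Also $|\nabla f_i(0)|\le L=\mu R$, and hence $|x^\star|\le\kappa$.

*The minimizer.* Define $q\in(0,1)$ by $(1-q)^2/q=8n/(\kappa|\mathcal S_0|)$. Then $\ln\frac1q\le(1-q)/\sqrt q\le6/\sqrt\kappa$. For $\varsigma=0$, the stationarity equations give
$$x^\star_{(l)}=\frac{q^l-q^{2H+2-l}}{1-q^{2H+2}}.$$
A positive $\varsigma$ changes the gradient by at most $C\varsigma HL[x]$. By strong convexity, we can choose $H\ge k$ and $\varsigma$, independently of $d$, so that
$$x^\star_{(k)}\ge q^k/2,\qquad\varsigma(\kappa+2)\le q^k/4.$$

*Hidden directions.* Condition on the successes and on the method's randomness. Consider a modified execution in which the oracle of a node at level $P$ omits all terms with $l>P$. A node never holds the term with $l=P$, by the parity rule, and a failed transmission delivers zero. By induction, the state of a node at level $P$ depends only on those $v_l$ with $l\le P$.

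For any query or output $x$ of such a node and any $l>P$, Chebyshev's inequality gives
$$\mathbb P\big(|x_{(l)}|>\varsigma[x]\big)\le\frac1{\varsigma^2(d-H)}.$$
The number of queries is bounded independently of $d$. So for large $d$, none of these events occurs with probability at least $\frac34$. In that case, all omitted terms have zero value and gradient, and the true and modified executions coincide.

By Markov's inequality, $P_T<k$ with probability at least $\frac34$. Thus $|\hat x_{(k)}|\le\varsigma[\hat x]$ with probability at least $\frac12$. On this event, either $|\hat x-x^\star|\ge1$, or $[\hat x]\le\kappa+2$ and $|\hat x-x^\star|\ge q^k/4$. Hence $\epsilon\ge q^{2k}/32$. ∎

### B.2 Slow Networks

**Lemma 12.** *Under the hypotheses of Theorem 2, each of the following values of $\chi_0$ admits a network satisfying Assumption 3 and sets $\mathcal S_0,\mathcal S_1$ such that*
$$\mathbb EP_T\le C\log n+CT/\chi_0\quad\text{for all }T.$$

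- *(i) $\chi_0=\rho$.*
- *(ii) $\chi_0=\omega\rho_\infty/\log(2+\rho_\infty)$, provided $\omega\ge8$. The network is fixed if $\rho_\infty\le1$.*
- *(iii) $\chi_0=\sqrt\rho$, on a fixed network.*

*Proof.* We use two constructions.

The *$w$-fold blow-up* of a graph replaces each node by $w$ copies, and each edge by a complete bipartite graph with the same weight. Its Laplacian eigenvalues are $w$ times the original eigenvalues and $w$ times the original weighted degrees.

A *sweep* has parameters $N\ge2$, $1\le\ell\le N$ and $h\ge1$, and uses $n=3N+\ell$ nodes. It consists of phases $j=0,\dots,N-1$, each lasting $h$ rounds. The graph in phase $j$ consists of:

- cliques on $\{1,\dots,N+j\}$ and $\{N+j+\ell+1,\dots,n\}$, with weights $1/n$;
- the path $N+j,\dots,N+j+\ell+1$, with weights $1$.

The sweep is repeated forever. The sets $\mathcal S_0$ and $\mathcal S_1$ are the first and last $N$ nodes.

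The weighted degrees lie in $[\frac18,2]$, so all eigenvalues are at most $4$. If $x^\top Wx=1$, then $x$ varies by at most $4$ within each clique and by at most $\sqrt{\ell+1}$ along the path. So the smallest nonzero eigenvalue is at least $1/(CN\ell)$. After rescaling the weights, both parameters in Assumption 3 are at most $CN\ell$.

A *crossing* is a time-ordered path of successes from $\mathcal S_0$ to $\mathcal S_1$ within one sweep. Let $X$ be the largest number of crossings in disjoint time intervals of the sweep. Level increases alternate between the two sets, so the largest level grows by at most $2X+2$ during the sweep. If a crossing exists with probability at most $\frac12$, the Markov property gives $\mathbb P(X\ge k)\le2^{-k}$. In that case,
$$\mathbb EP_T\le5+4T/(Nh).\tag{14}$$

To bound the crossing probability, define the *lead* in phase $j$ as $(F-N-j)_+$, where $F$ is the largest node reached from $\mathcal S_0$ in this sweep. A crossing requires the lead to reach $\ell+1$. Until then, the lead increases by at most one per round, with conditional probability at most $p$. It drops by one at each phase change unless it is zero.

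(i) Take $\ell=h=1$. The lead never exceeds one, even if all transmissions succeed, and the same holds in any blow-up. Choose $N=\Theta(\rho)$ with $CN\le\rho$, and blow up by $w=\lceil\rho/\rho_\infty\rceil$. After rescaling, Assumption 3 holds, and (14) proves the claim.

(ii) First suppose that $\rho_\infty$ exceeds a large absolute constant. Take
$$\ell=\lceil\log_2N\rceil+2,\qquad h=\lfloor(1+\omega)/4\rfloor,\qquad N=\Theta(\rho_\infty/\log\rho_\infty),$$
with $CN\ell\le\rho_\infty\le\rho$.

For the lead to reach $\ell+1$, some $k\ge1$ consecutive phases must contain at least $\ell+k$ increases. Their number is dominated by a binomial variable $Z$ with $\mathbb E2^Z\le e^{k/4}$. A union bound shows that the crossing probability is at most
$$N\sum_{k\ge1}2^{-\ell-k}e^{k/4}\le2N2^{-\ell}\le\tfrac12.$$
So (14) applies.

For the remaining values $\rho_\infty\le C$, use the complete graph on $n=2\lceil1/(2\rho_\infty)\rceil$ nodes with weights $1/n$, split into two halves. Its nonzero eigenvalues equal $1$. The expectation of $\sum_i2^{\mathrm{level}(i)}$ starts at no more than $2n$ and grows by a factor of at most $1+2pn$ per round. Jensen's inequality gives
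$$\mathbb EP_T\le\log_2(2n)+3pnT,$$
and $pn\le C/(\omega\rho_\infty)$.

(iii) Take a path on $3N$ nodes, with $\mathcal S_0$ and $\mathcal S_1$ its outer thirds. Its nonzero eigenvalues lie in $[1/(CN^2),4]$. Choose $N=\Theta(\sqrt\rho)$ with $4CN^2\le\rho$, blow up by $\lceil\rho/\rho_\infty\rceil$, and rescale. The two sets are at distance more than $N$, so $P_T\le1+T/N$. ∎

*Proof of Theorem 2.* By rescaling $x$, we may assume $R=\kappa$. For sufficiently small $\epsilon$, Lemmas 11 and 12 give $T=\Omega(\chi_0\sqrt\kappa\log\frac{R^2}\epsilon)$ for each listed $\chi_0$.

For the first claim, take the larger of (i) and (ii). For the second, take the larger of (ii) and (iii). If $\omega<8$, case (ii) is not needed, because its value is then $O(\rho)$ in the first claim and $O(\sqrt\rho)$ in the second. ∎
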